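# FOR SMOOTH DENSITIES, CROSS-VALIDATING THE NUMBER OF PILOT STAGES IS ASYMPTOTICALLY WORSE THAN FIXING IT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the number of pilot stages affects the expected integrated squared error (EISE) of the plug-in kernel density estimator. The kernels are Gaussian, the density belongs to the Schwartz class, and finitely many of its functionals are assumed to differ from their reference values. The maximal number of stages is fixed or, for the normal reference, grows slowly. We find the exact leading term of the difference in EISE between two fixed numbers of stages. The best number is eventually the first $\ell\ge2$ at which the reference underestimates the roughness of the density, provided that this number is available. We then show that choosing the number of stages by cross-validation gives an asymptotically larger EISE than every fixed positive number among the candidates. Among positive numbers of stages, maximizing the cross-validation score gives a smaller EISE than all of them. An explicit rule attains the largest possible gain in a local asymptotic minimax sense.

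**Keywords:** Cross-validation, expected integrated squared error, kernel density estimation, multistage plug-in rule.

**AMS Subject Classification (2020):** Primary 62G07, Secondary 62G20.

## 1. Introduction

This paper concerns a question of Park and Marron (1992): how many pilot stages should a plug-in bandwidth selector use? We give an asymptotic answer for smooth densities, in the criterion adopted by Chacón and Tenreiro (2008).

Let $X_1,\ldots,X_n$ be independent copies of a variable $X$ with density $f$ and standard deviation $\sigma$. Write $\phi$ for the standard normal density, $\phi_h(x)=\phi(x/h)/h$ and $R(v)=\int v^2$. The kernel estimator and its error are
$$f_{nh}(x)=\frac1n\sum_{i=1}^n\phi_h(x-X_i),\qquad \mathrm{ISE}(h)=R(f_{nh}-f).$$
For even $r$ put $\theta_r=R(f^{(r/2)})$ and $a_r=|\phi^{(r)}(0)|$. The minimizer $h_{\rm MISE}$ of $\mathrm{MISE}(h)=\mathbb E\,\mathrm{ISE}(h)$ is asymptotically equivalent to
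$$h_0=\{R(\phi)/(n\theta_4)\}^{1/5}.\tag{1}$$
Jones and Sheather (1991) estimate $\theta_r$ by
$$\hat\theta_r(g)=\frac{(-1)^{r/2}}{n^2}\sum_{i,j=1}^n\phi_g^{(r)}(X_i-X_j),\qquad\text{ideally with}\quad g=\Big(\frac{2a_r}{n\theta_{r+2}}\Big)^{1/(r+3)}.\tag{2}$$

The $\ell$-stage selector $\hat h_\ell$ starts from a reference value for $\theta_{2\ell+4}$. It estimates $\theta_{2\ell+2},\ldots,\theta_4$ in turn by (2), inserting each estimate in the next pilot bandwidth, and puts the last estimate in (1). The reference values have the form $\theta_r^{\rm ref}(\hat\sigma)=c_r\hat\sigma^{-r-1}$, where $\hat\sigma$ is the sample standard deviation. The normal reference has $c_r=2^{-(r+1)/2}a_r$.

Park and Marron described the choice of $\ell$ as a compromise, in which each new stage weakens the effect of the reference and adds variance. First-order theory cannot locate this compromise, since all selectors with $\ell\ge2$ are equivalent to that order (Tenreiro, 2003). Chacón and Tenreiro (2008, 2013) proposed to choose $\ell\le L$ by minimizing the cross-validation score $\mathrm{CV}(\hat h_\ell)$. In the 2008 paper they studied
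$$\mathrm{EISE}(\ell)=\mathbb E\,\mathrm{ISE}(\hat h_\ell)$$
by simulation. For compactly supported kernels, they also proved that the ISE of their selector is equivalent to that of the best stage. However, for smooth densities any rule with values in $\{1,\ldots,L\}$ has this property.

Here we go to the order at which the choice matters. Under the conditions of Sections 2 and 3, the conclusions are as follows.

1. Beyond two stages there is no compromise to make. The variance of the log-bandwidth, its mean squared error and the EISE all favour the stage that gives the larger bandwidth. The dominant effect on the EISE is the covariance between the bandwidth and the slope of the ISE.
2. Cross-validation selects the worst candidate more often than the best one, and its EISE exceeds that of every fixed candidate $\ell\ge1$. For fixed $L$, the same excess occurs when one minimizes the exactly unbiased leave-one-out estimate of the EISE.
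3. The data can nevertheless be used to beat every fixed number of stages. We find the largest possible gain and a rule that attains it.

The last two conclusions build on earlier ideas. Hall and Marron (1987) gave the limit theory of the ISE-optimal and cross-validation bandwidths, whose negative correlation is well known. Hall and Johnstone (1992) showed that part of the fluctuation of the ISE-optimal bandwidth can be estimated, and gave an information bound for the rest. Our optimal rule and our lower bound adapt their approach. The distinction between EISE and MISE is discussed by Jones (1991) and by Grund, Hall and Marron (1994). The main new ingredients are an expansion of the gap between two multistage bandwidths and the evaluation of its covariance with the loss.

Section 2 compares fixed numbers of stages and Section 3 treats data-based choices. Section 4 contains examples and comments on the scope of the results. The proofs are collected in Section 5.

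## 2. Second-order behaviour of multistage plug-in bandwidth selectors

Two assumptions are in force throughout.

**(A1)** The density $f$ is a Schwartz function. This covers all finite normal mixtures.

**(A2)** Either the maximal number of stages $L$ is fixed and the $c_r$ are arbitrary positive constants, or the reference is normal and $L=L_n$ satisfies $\log L=o(\sqrt{\log n})$.

The second option allows $L$ to grow like any power of $\log n$.

The error of the reference used by the $\ell$-stage selector is measured by
$$\rho_\ell=\theta^{\rm ref}_{2\ell+4}(\sigma)/\theta_{2\ell+4}.$$
For $j,\ell\geq1$ define
$$g_j=\Big(\frac{2a_{2j+2}}{n\theta_{2j+4}}\Big)^{1/(2j+5)},\qquad \varepsilon_j=\frac{\theta_{2j+4}}{2\theta_{2j+2}}\,g_j^2,\qquad \delta_\ell=\frac{1-\rho_\ell}{5\rho_\ell^{2/(2\ell+5)}}\,\varepsilon_1\cdots\varepsilon_\ell .$$
If $\rho_\ell\ne1$, then $\delta_\ell$ has the sign of $1-\rho_\ell$ and exact order $n^{-2/7-2/9-\cdots-2/(2\ell+5)}$. We also write
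$$\mathrm{VAR}(\ell)=\mathrm{Var}(\log\hat h_\ell),\qquad \mathrm{MSE}(\ell)=\mathbb E\log^2(\hat h_\ell/h_{\rm MISE}).$$

**Theorem 1.** *Assume (A1) and (A2), and fix $\ell\ge1$ with $\rho_\ell\ne1$. The following hold uniformly in $\ell<m\le L$.*

a) *$\delta_\ell^{-1}\log(\hat h_\ell/\hat h_m)\to1$ in $L^p$ for every finite $p$.*

b) *If $\ell=1$, then $\mathrm{EISE}(1)-\mathrm{EISE}(m)\sim\frac52\theta_4h_0^4\delta_1^2$.*

c) *If $\ell\ge2$, then*
$$\mathrm{EISE}(m)-\mathrm{EISE}(\ell)\sim\frac{20\,\theta_0h_0^2}{ng_1^2}\,\delta_\ell,\tag{3}$$
$$\mathrm{VAR}(m)-\mathrm{VAR}(\ell)\sim\frac{9\sqrt2\,\theta_0}{16\,\theta_4\,ng_1^4}\,\delta_\ell,\qquad \mathrm{MSE}(m)-\mathrm{MSE}(\ell)\sim\frac{3\theta_6h_0^2}{10\,\theta_4}\,\delta_\ell.\tag{4}$$

Part a) gives the exact rate at which the reference is forgotten. By part c), going beyond stage $\ell\geq2$ increases the variance when $\rho_\ell<1$ and decreases it when $\rho_\ell>1$.

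Relative to $\mathrm{MISE}(h_0)$, the difference (3) has order $n^{-11/35}\delta_\ell$. This is larger than the orders $n^{-3/7}\delta_\ell$ and $n^{-2/5}\delta_\ell$ in (4), so (3) cannot be obtained from the bias and variance of the bandwidth.

**Corollary 1.** *Assume (A1), (A2), $\rho_0\ne1$ and $\rho_1\ne1$. Suppose that for some fixed $\ell^*$ with $2\le\ell^*\le L$,*
$$\rho_\ell>1\quad\text{for }2\le\ell<\ell^*,\qquad \rho_{\ell^*}<1.$$
*Then, for all large $n$, $\ell^*$ is the unique minimizer of $\mathrm{EISE}$ and of $\mathrm{MSE}$ on $\{0,\ldots,L\}$, and of $\mathrm{VAR}$ on $\{2,\ldots,L\}$. Moreover, for every $N$,*
$$\mathrm P\big(\operatorname{argmax}_{2\le\ell\le L}\hat h_\ell\ne\ell^*\big)=O(n^{-N}).$$

The best fixed number of stages is therefore identified by taking the largest plug-in bandwidth among those with at least two stages. The inequality $\rho_\ell\le1$ appears in Chacón and Tenreiro (2008) as a technical condition for ordering the bandwidths. The corollary shows that it also determines the optimal stage.

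## 3. Data-based choices of the number of stages

The cross-validation criterion is
$$\mathrm{CV}(h)=\frac{R(\phi)}{nh}+\frac1{n(n-1)}\sum_{i\ne j}\Big(\frac{n-1}{n}\phi_{\sqrt2h}-2\phi_h\Big)(X_i-X_j).$$
It is unbiased for $\mathrm{MISE}(h)-R(f)$ when $h$ is nonrandom. We also consider the nested version
$$\mathrm{NCV}(\ell)=\frac1n\sum_{i=1}^n\big\{R(\hat f^{[i]}_\ell)-2\hat f^{[i]}_\ell(X_i)\big\},$$
where both the estimator $\hat f_\ell^{[i]}$ and its $\ell$-stage bandwidth are computed without $X_i$. The expectation of $\mathrm{NCV}(\ell)$ is exactly $\mathrm{EISE}(\ell)-R(f)$ at sample size $n-1$.

Our alternative uses one further statistic. Put $\tilde\theta_2(g)=-n^{-2}\sum_{i\ne j}\phi_g''(X_i-X_j)$ and, with $b=n^{1/20}h$,
$$S(h)=\tilde\theta_2\big(\sqrt{2h^2}\big)-2\tilde\theta_2\big(\sqrt{2h^2+b^2}\big)+\tilde\theta_2\big(\sqrt{2h^2+2b^2}\big).$$
The *sign rule* chooses the largest candidate bandwidth if $S(\hat h_2)>0$, and the smallest one otherwise.

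The limits below involve the positive constants defined by
$$\alpha^2=\frac{3\sqrt2}{16}\theta_0\theta_4,\qquad\beta^2=\mathrm{Var}\,f''(X),\qquad\gamma=\frac{\alpha}{\sqrt{\alpha^2+\beta^2}},$$
$$\kappa=\frac{3^{-5/2}-4^{-5/2}}{\{4^{-5/2}(2^{-5/2}-2\cdot3^{-5/2}+4^{-5/2})\}^{1/2}}\approx0.659 .$$

The first result translates the known negative correlation into selection probabilities. It is not specific to plug-in bandwidths.

**Theorem 2.** *Assume (A1). Let $\mathcal H_n$ be a finite set of data-based bandwidths such that $\max_{h\in\mathcal H_n}|h/h_0-1|=o_P(n^{-1/10})$. Suppose that it has at least two distinct elements with probability tending to one.*

a) *Cross-validation selects the smallest and the largest element of $\mathcal H_n$ with limiting probability $1/2$ each.*

b) *It selects the element with the largest ISE with limiting probability $\frac12+\frac1\pi\arcsin(\kappa\gamma)$, and the one with the smallest ISE with limiting probability $\frac12-\frac1\pi\arcsin(\kappa\gamma)$.*

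c) *The sign rule selects the element with the smallest ISE with limiting probability $\frac12+\frac1\pi\arcsin\gamma$.*

We now take the candidates $\mathcal L=\{k,\ldots,L\}$, where $k\ge1$ is fixed and $L>k$. The effect of a data-based choice on the risk is measured in units of
$$\tau_n=\alpha h_0^2|\delta_k|\sqrt{2/(\pi n)}.$$

**Theorem 3.** *Assume (A1), (A2) and $\rho_k\ne1$. For a choice $\hat\ell$ in $\mathcal L$ we have, uniformly in $m\in\mathcal L$,*
$$\frac{\mathbb E\,\mathrm{ISE}(\hat h_{\hat\ell})-\mathrm{EISE}(m)}{\tau_n}\longrightarrow\begin{cases}\ \ \kappa&\text{if $\hat\ell$ minimizes }\mathrm{CV}(\hat h_\ell),\\ \ \ \kappa&\text{if $\hat\ell$ minimizes $\mathrm{NCV}(\ell)$ and $L$ is fixed},\\-\kappa&\text{if $\hat\ell$ maximizes }\mathrm{CV}(\hat h_\ell),\\-1&\text{if $\hat\ell$ is given by the sign rule.}\end{cases}$$
*If $k=1$, the same limits hold with $\min_h\mathrm{MISE}(h)$ in place of $\mathrm{EISE}(m)$. If $k=1$ and $\rho_0\ne1$, the first limit also holds when $\mathrm{CV}(\hat h_\ell)$ is minimized over $\{0,\ldots,L\}$.*

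Thus cross-validation is eventually worse than the worst fixed member of $\mathcal L$. For $k=1$ its relative excess risk has order $n^{-27/70}$, whereas the fixed choices differ from one another by a relative amount $O(n^{-4/7})$. In that case the last two rules beat even the nonrandom bandwidth $h_{\rm MISE}$.

A rule tailored to one particular density can do better than the sign rule at that density. The next result shows that it cannot do so over small neighbourhoods. Let
$$u=\{f''-\mathbb Ef''(X)\}/\beta,\qquad f_z=f\,(1+zu/\sqrt n).$$
For bounded $z$ and large $n$, $f_z$ is a Schwartz density. Let $\mathbb E_z$ and $\mathrm{ISE}_z$ refer to $f_z$.

**Theorem 4.** *Under the conditions of Theorem 3, every sequence of measurable rules $\hat\ell$ with values in $\mathcal L$ satisfies*
$$\lim_{z_0\to\infty}\liminf_{n\to\infty}\sup_{|z|\le z_0}\frac{\mathbb E_z\{\mathrm{ISE}_z(\hat h_{\hat\ell})-\mathrm{ISE}_z(\hat h_k)\}}{\tau_n}\ge-1.$$
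*The sign rule attains equality.*

## 4. Examples

*The beta reference.* Terrell (1990, Theorem 1) showed that, among densities with a given variance, $\theta_r$ is minimized by a rescaled $\mathrm{Beta}(r/2+2,r/2+2)$ density. Chacón and Tenreiro (2008) suggested these minima as reference values. By strict convexity the minimizer is unique up to translation, and it is not infinitely differentiable. Hence $\rho_\ell<1$ for all $\ell$ under (A1). With this reference and any fixed $L\ge2$, two stages are eventually the best fixed choice for *every* Schwartz density, and Theorems 3 and 4 have no exceptional densities.

For normal data we have $\gamma\approx0.526$. With the beta reference and $\mathcal L=\{1,\ldots,L\}$, cross-validation selects the best stage with limiting probability about $0.39$ and the worst with limiting probability about $0.61$. The sign rule selects the best stage with limiting probability about $0.68$.

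*Normal scale mixtures.* Let $f=\sum_ip_i\phi_{\sigma_i}$ be a finite mixture with at least two different scales. Jensen's inequality gives
$$\theta_r=a_r\sum_{i,j}p_ip_j(\sigma_i^2+\sigma_j^2)^{-(r+1)/2}>a_r(2\sigma^2)^{-(r+1)/2}.$$
So $\ell^*=2$ with the normal reference as well.

*Every $\ell^*\ge2$ occurs with the normal reference.* Take $f=\phi+\eta v$, where $v$ is smooth, compactly supported and orthogonal to $1,x,x^2$. For small $\eta>0$ this is a density with $\sigma=1$, and
$$\theta_r=\theta_r^{\rm ref}(1)+2\eta(-1)^{r/2}\int\phi^{(r)}v+O(\eta^2).$$
The functions $1,x,x^2,\phi^{(4)},\phi^{(6)},\ldots$ are linearly independent. Any finite pattern of signs of $1-\rho_\ell$ can therefore be prescribed.

All our results concern a fixed smooth density as $n\to\infty$, and the risk differences between positive numbers of stages are of smaller order than the MISE. They do not contradict the gains that Chacón and Tenreiro observed at $n=200$ for densities whose fine structure a two-stage pilot does not yet resolve. We make no claim about the ties $\rho_\ell=1$ excluded above, such as normal data with the normal reference, or about $L$ growing faster than (A2) permits.

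## 5. Proofs

Positive constants $c,C$ may change from line to line. They may depend on $f$ and on fixed indices, but not on $n$ or $m$. An event has *overwhelming probability* if its complement has probability $O(n^{-N})$ for every $N$. Borrowing a notation from random matrix theory, we write $Y\prec y_n$, or $Y=O_\prec(y_n)$, if for every $\eta>0$ we have $|Y|\le n^\eta y_n$ with overwhelming probability. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a function or of a random variable.

Let $P$ and $P_n$ be the true and empirical distributions, with characteristic functions $\varphi$ and $\varphi_n$. For a real, even, bounded and integrable function $w(t)$, put
$$H_w(x)=\frac1{2\pi}\int w(t)e^{itx}dt,\qquad U(w)=\frac1{n^2}\sum_{i\ne j}H_w(X_i-X_j),\qquad\Theta(w)=\frac1{2\pi}\int w|\varphi|^2.$$
Hoeffding's decomposition reads
$$U(w)=(1-1/n)\{\Theta(w)+2(P_n-P)(H_w*f)\}+D(w),\tag{5}$$
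where $D(w)=n^{-2}\sum_{i\ne j}\bar H_w(X_i,X_j)$ and $\bar H_w(x,y)$ is $H_w(x-y)$ centred in each variable.

For a bounded symmetric kernel $G$ centred in each variable, and $p\ge2$, the moment inequality of Giné, Latała and Zinn (2000, Section 3), together with decoupling, gives
$$\Big\|\sum_{i\ne j}G(X_i,X_j)\Big\|_p\le C_p\big\{n\sup_x\|G(x,X)\|_2+\|G\|_\infty\big\}.$$
Since $f$ is bounded, this and Hoeffding's inequality yield
$$\|D(w)\|_p\le C_p\big(n^{-1}\|w\|_2+n^{-2}\|w\|_1\big),\qquad\|(P_n-P)(H_w*f)\|_p\le C_pn^{-1/2}\|w\varphi\|_1.\tag{6}$$
The corresponding $\prec$ bounds follow from Markov's inequality. Our weights will depend on a parameter in a compact interval, and the resulting statistics have derivatives bounded by a power of $n$. A union bound over a grid of polynomial size therefore makes these bounds uniform in the parameter.

For even $r$ write $D_r(b)=D(t^re^{-b^2t^2/2})$. As $b,b'\to0$,
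$$\mathbb E\{D_r(b)D_{r'}(b')\}\sim2\theta_0a_{r+r'}\,n^{-2}(b^2+b'^2)^{-(r+r'+1)/2}.\tag{7}$$
To see this, call the two weights $w$ and $\tilde w$. The left side equals $2(n-1)n^{-3}$ times
$$\frac1{4\pi^2}\iint w(t+y)\tilde w(t)|\varphi(y)|^2\,dt\,dy+O(\|w\varphi\|_1\|\tilde w\varphi\|_1).$$
Assuming $b\le b'$, substitute $t=v/b'$ and use dominated convergence along subsequences on which $b/b'$ converges.

We work on the logarithmic scale, with
$$I(s)=\mathrm{ISE}(h_0e^s),\qquad J(s)=\mathrm{CV}(h_0e^s),\qquad s_m=\log(\hat h_m/h_0).$$
Put $V=\theta_4h_0^4\asymp n^{-4/5}$ and $\lambda=2h_0^2n^{-1/2}\asymp n^{-9/10}$, and define
$$Z_1=-\sqrt n\,D_2(\sqrt2h_0),\qquad Z_2=\sqrt n\,(P_n-P)f'',\qquad Z_3=\sqrt n\,\{D_2(h_0)-D_2(\sqrt2h_0)\}.$$
These three variables are centred and bounded in every $L^p$.

**Lemma 1.** *Uniformly for $s$ in bounded intervals,*
$$I'(s)=V(e^{4s}-e^{-s})+\lambda(Z_1+Z_2)+O_\prec(Vh_0^2+\lambda|s|),$$
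$$J'(s)=V(e^{4s}-e^{-s})+\lambda Z_3+O_\prec(Vh_0^2+\lambda|s|),$$
$$\sqrt n\,S(h_0e^s)=-Z_1+O_\prec(|s|+n^{-1/10}).$$
*The vector $(Z_1,Z_2,Z_3)$ has a centred normal limit. In the limit, $Z_2$ has variance $\beta^2>0$ and is independent of $(Z_1,Z_3)$, while $Z_1$ has variance $\alpha^2$ and correlation $-\kappa$ with $Z_3$.*

*Proof:* With $h=h_0e^s$, differentiation gives
$$I'(s)=-Ve^{-s}-2h^2U(t^2e^{-h^2t^2})-2h^2P_n(\phi_h*f''),$$
$$J'(s)=-Ve^{-s}-2h^2U(t^2e^{-h^2t^2})+\frac{2n}{n-1}h^2U(t^2e^{-h^2t^2/2}).$$
Both have expectation
$$V(e^{4s}-e^{-s})-\tfrac34\theta_6h^6+O(h^7).\tag{8}$$
By (5) and (6), their centred versions have $s$-derivatives $O_\prec(\lambda)$. At $s=0$ apply (5), and use $\|\phi_b*f''-f''\|_\infty=O(b^2)$ in the linear terms. This proves the first two expansions.

Next, $S(h)=U(w)$ for $w=t^2e^{-h^2t^2}(1-e^{-b^2t^2/2})^2$, where $b\asymp n^{-3/20}$. Here $\|w\varphi\|_1=O(b^4)=O(n^{-3/5})$. Also, by (6),
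$$D(w)-D_2(\sqrt2h)\prec n^{-1}b^{-5/2}\asymp n^{-5/8},\qquad D_2(\sqrt2h)-D_2(\sqrt2h_0)\prec|s|n^{-1/2}.$$
This proves the third expansion.

The limiting covariances follow from (7) and $nh_0^5=R(\phi)/\theta_4$. If $\beta$ were zero, then $f''=-\theta_2<0$ on $\{f>0\}$. This is impossible near a zero of $f$ and at infinity.

A nontrivial linear combination of $Z_1$ and $Z_3$ has the form $\sqrt nD(w)$, with
$$|w(t)|\le C\min(t^2,h_0^{-2}),\qquad \|\bar H_w\|_\infty=O(h_0^{-3}),\qquad \mathbb E\bar H_w^2\asymp h_0^{-5}.$$
The operator with kernel $\bar H_w$ on $L^2(P)$ has norm at most $\|f\|_\infty\|w\|_\infty$. Hence $G(x,y)=\mathbb E\{\bar H_w(x,X)\bar H_w(y,X)\}$ satisfies
$$\frac{\mathbb EG(X_1,X_2)^2+n^{-1}\mathbb E\bar H_w^4}{(\mathbb E\bar H_w^2)^2}=O\Big(h_0+\frac1{nh_0}\Big)\to0.$$
Under this condition, Hall (1984, proof of Theorem 1) shows that the martingale differences $2n^{-3/2}\sum_{j<i}\bar H_w(X_i,X_j)$ satisfy Lyapunov's condition and that the sum of their conditional variances converges to the limiting variance.

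Adding a multiple of $n^{-1/2}u(X_i)$ preserves Lyapunov's condition. It creates a cross term in the conditional variance proportional to $n^{-2}\sum_j(n-j)\zeta(X_j)$, where $\zeta$ is the centred version of $H_w*(fu)$. Since $fu$ is a Schwartz function, $\zeta$ is uniformly bounded, and the cross term is $O_P(n^{-1/2})$. The martingale central limit theorem completes the proof. □

We now describe the multistage recursion. Put
$$F_j(x)=\hat\theta_{2j+2}\big(g_jx^{-1/(2j+5)}\big)/\theta_{2j+2},\qquad\mu_j(x)=(x-1)x^{-2/(2j+5)}.$$
Let $x_{j,m}$ be the estimate of $\theta_{2j+4}$ used by the $m$-stage selector, divided by $\theta_{2j+4}$. Then
$$x_{m,m}=\rho_m(\sigma/\hat\sigma)^{2m+5},\qquad x_{j-1,m}=F_j(x_{j,m}),\qquad s_m=-\tfrac15\log x_{0,m}.\tag{9}$$
Since $X$ has all moments, $\hat\sigma-\sigma\prec n^{-1/2}$.

A *noise of level $j$* is a variable $D(w)$ with $w(t)=ng_jv_n(g_jt)$, where the $v_n$ are nonrandom, even and bounded in the Schwartz space. By (6), its $L^p$ norms are $O(g_j^{1/2})$.

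**Lemma 2.** *Fix $j\ge1$ and $i\ge1$. Uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$F_j(x)=1+\varepsilon_j\{\mu_j(x)+O(g_j^2)+T_j(x)\}+O_\prec(n^{-1/2}),$$
$$F_j^{(i)}(x)/\varepsilon_j=\mu_j^{(i)}(x)+O(g_j^2)+T_j^{(i)}(x)+O_\prec(n^{-1/2}).$$
*The $O(g_j^2)$ terms are nonrandom, and $T_j(x)$ and $T_j^{(i)}(x)$ are noises of level $j$. Moreover,*
$$\varepsilon_1T_1(1)=D_4(g_1)/\theta_4,\qquad T_1'(1)=2D_6(g_1)/(7\theta_6).$$

*Proof:* Let $r=2j+2$ and $w_x(t)=\theta_r^{-1}t^r\exp(-g_j^2x^{-2/(r+3)}t^2/2)$. Separating the diagonal terms in (2) gives
$$F_j(x)=\varepsilon_jx^{(r+1)/(r+3)}+U(w_x).$$
We have $\Theta(w_x)=1-\varepsilon_jx^{-2/(r+3)}+O(g_j^4)$, and the corresponding expansions hold for the derivatives in $x$. Also $\|w_x\varphi\|_1=O(1)$ and $\|\varphi\,\partial_x^iw_x\|_1=O(g_j^2)$. Set $T_j(x)=D(w_x)/\varepsilon_j$. This variable and its derivatives are noises, because $g_j^{-r-2}\asymp ng_j$. Now apply (5) and (6). □

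The next lemma gives uniformity in the number of stages. Its proof uses the monotonicity of $\hat\theta_r(g)$ in $g$, which was observed by Chacón and Tenreiro (2008).

**Lemma 3.** *For each fixed $j\ge0$, with overwhelming probability, $c\le x_{j,m}\le C$ for all $j\le m\le L$. For each $p$ and large $n$, the $L^p$ norm of $\max_{m\le L}(\hat h_m+1/\hat h_m)$ is bounded by a power of $n$.*

*Proof:* The case $m=j$ is clear from (9). For $m\geq1$, let $b_r$ be the pilot bandwidth used for $\hat\theta_r$ in the $m$-stage selector. Under (A2), for large $n$,
$$c\hat\sigma n^{-1/(2m+5)}\le b_{2m+2}\le2\hat\sigma.\tag{10}$$
For fixed $L$ this is immediate. For the normal reference it follows from $b_{2m+2}=\sqrt2\hat\sigma\{2/((2m+3)n)\}^{1/(2m+5)}$.

Let $\mathbb E_\chi$ denote integration over a chi variable $\chi$ with $r+1$ degrees of freedom. Since $\hat\theta_r(b)=(2\pi)^{-1}\int t^re^{-b^2t^2/2}|\varphi_n(t)|^2dt$, we have
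$$A_r(b):=nb^{r+1}\hat\theta_r(b)/a_r=n\,\mathbb E_\chi|\varphi_n(\chi/b)|^2,\qquad b_{r-2}=b_r\Big\{\frac{2}{(r-1)A_r(b_r)}\Big\}^{1/(r+1)}.\tag{11}$$
The function $\hat\theta_r$ is decreasing, so $b_{r-2}$ is an increasing function of $b_r$.

*Lower bound.* Put $B_r=2\hat\sigma\sqrt{r+1}$. The inequality $|\varphi_n(t)|^2\ge1-\hat\sigma^2t^2$ gives $A_r(B_r)\ge3n/4$. For $r\ge6$ and $n\geq2$,
$$\{(r+1)/(r-1)\}^{(r+1)/2}\le3n(r-1)/8,$$
so (11) maps $B_r$ to a value at most $B_{r-2}$. By (10) and induction, $b_r\le B_r$. Therefore $\hat\theta_r(b_r)\ge\frac34a_rB_r^{-r-1}$, and for every sample
$$x_{j,m}\ge c\hat\sigma^{-2j-5}.\tag{12}$$

*Upper bound.* Let $\Omega$ be the event that $\hat\sigma\ge c$ and $\sup_{|t|\le n}|\varphi_n-\varphi|^2\le Cn^{-1}\log^2n$. For suitable constants, $\mathrm P(\Omega^c)=O(e^{-\log^2n})$. For the first condition, apply Hoeffding's inequality after truncating the terms in
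$$\hat\sigma^2\ge\frac1{2n}\sum_{i\le n/2}(X_{2i}-X_{2i-1})^2.\tag{13}$$
For the second, apply it on a grid of mesh $e^{-2\log^2n}$, and bound the Lipschitz constant $P_n|x|$ of $\varphi_n$ by $e^{\log^2n}$ using Markov's inequality.

On $\Omega$, for $b\ge n^{-1/2}$, the bound $\mathrm P(\chi^2>n)\le(r+1)/n$ gives
$$A_r(b)\le2n\,\mathbb E_\chi|\varphi(\chi/b)|^2+C\log^2n+r+1.\tag{14}$$
Take $N=2j+6$. We have $|\varphi(t)|^2\le C|t|^{-N}$, and $\mathbb E_\chi\chi^{-N}\le1$ for $r\ge N$. Thus $A_r(b)\le Cr\log^2n$ whenever $r\ge N$ and $n^{-1/2}\le b\le n^{-1/N}$.

For $m>j$, (10) gives $b_{2m+2}\ge cn^{-1/N}$, where we may take $c\le1$. Compare the recursion (11) with the sequence that starts at $cn^{-1/N}$ and is multiplied at step $r$ by $(Cr^2\log^2n)^{-1/(r+1)}$. By (A2),
$$\prod_{r\le2L+2}(Cr^2\log^2n)^{-1/(r+1)}=n^{-o(1)},$$
so this sequence stays in $[n^{-1/2},n^{-1/N}]$. Monotonicity gives $b_{N-2}\ge n^{-1/N-o(1)}$. By (14),
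$$\hat\theta_{N-2}(b_{N-2})\le2\theta_{N-2}+\frac{C\log^2n}{n\,b_{N-2}^{N-1}}\le C.$$
Hence $x_{j,m}\le C$ on $\Omega$.

*Moments.* By (12), $\hat h_m\le C\hat\sigma$. On $\Omega$ we have $1/\hat h_m\le Cn^{1/5}$. For every sample, $A_r\le n$, (10) and (11) give $1/\hat h_m\le\hat\sigma^{-1}\exp(C\log^{3/2}n)$. Finally, keeping $p+1$ terms in (13) shows that $\mathbb E\hat\sigma^{-p}=O(n^{p/2})$ for every integer $p$, because $f$ is bounded. The Cauchy–Schwarz inequality then shows that $\Omega^c$ contributes a negligible amount. □

Since $\mathrm{ISE}(h)\le2R(\phi)/h+2R(f)$, Lemma 3 bounds all moments of $\max_m|s_m|$ and $\max_mI(s_m)$ by powers of $n$. In the expansions of these variables below, a remainder $O_\prec(n^{-a})$ therefore has $L^p$ norm $O(n^{\eta-a})$ for all $p$ and all $\eta>0$. We use this whenever we take expectations.

Lemmas 2 and 3 give $\max_{1\le m\le L}|s_m|\prec n^{-2/7}$, and $x_{1,m}-1\prec\varepsilon_2$ uniformly in $m\ge2$. Both $\varepsilon_1\varepsilon_2$ and $g_1^4$ are $o(n^{-1/2})$. So, uniformly in $2\le m\le L$,
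$$s_m=-\frac{D_4(g_1)}{5\theta_4}+O_\prec(n^{-1/2})=O_\prec(n^{-5/14}).\tag{15}$$

**Lemma 4.** *Fix $\ell\ge1$ with $\rho_\ell\ne1$. Uniformly in $\ell<m\le L$,*
$$s_\ell-s_m=\delta_\ell\{1+\Pi_m+O_\prec(n^{-1/2})\},$$
*where $\Pi_m$ is one of finitely many polynomials in noises. These polynomials have a bounded number of terms, bounded degree, bounded nonrandom coefficients and constant term $O(n^{-c})$. In particular, $\Pi_m\prec n^{-c}$.*

*If $\ell\ge2$, the terms of $\Pi_m$ consisting of a single noise of level 1 add up to $T_1'(1)$ plus such noises with coefficients $O(n^{-c})$.*

*Proof:* For fixed $m_0$, Lemmas 2 and 3 and the mean value theorem give
$$\max_{m_0\le m\le L}|s_m-s_{m_0}|\prec\varepsilon_1\cdots\varepsilon_{m_0}.$$
As $\sum_j1/(2j+5)=\infty$, the right side is $O(|\delta_\ell|/n)$ if $m_0$ is large enough. It therefore suffices to treat a fixed $m$.

By (9),
$$s_\ell-s_m=\tfrac15\varepsilon_1\cdots\varepsilon_\ell\,Q_0Q_1\cdots Q_\ell.\tag{16}$$
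Here, with $y_j(v)=(1-v)x_{j,\ell}+vx_{j,m}$,
$$Q_0=\int_0^1\frac{dv}{y_0(v)},\qquad Q_j=\int_0^1\frac{F_j'(y_j(v))}{\varepsilon_j}\,dv\quad(1\le j<\ell),\qquad Q_\ell=\frac{F_\ell(x_{\ell,m})-F_\ell(x_{\ell,\ell})}{\varepsilon_\ell}.$$

Call $Y$ *regular with limit $y$* if $Y=y+\Pi+O_\prec(n^{-1/2})$, where $y$ is a constant and $\Pi$ is a polynomial of the kind described in the lemma. Sums and products of regular variables are regular. By Lemma 2, for fixed $x,x'>0$ the variables
$$F_j(x),\qquad F_j^{(i)}(x)/\varepsilon_j,\qquad\{F_j(x)-F_j(x')\}/\varepsilon_j$$
are regular with limits $1$, $\mu_j^{(i)}(x)$ and $\mu_j(x)-\mu_j(x')$. For the last one, integrate the expansion of $F_j'$.

These variables remain regular when $x$ and $x'$ are replaced by regular variables with those limits. Indeed, such variables differ from their limits by $O_\prec(n^{-c})$, so a Taylor expansion of high enough fixed order has remainder $O_\prec(n^{-1/2})$. The same argument applies to the integrals above.

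Start from $x_{m,m}=\rho_m+O_\prec(n^{-1/2})$ and $x_{\ell,\ell}=\rho_\ell+O_\prec(n^{-1/2})$. All later $x_{j,m}$ and $x_{j,\ell}$ are then regular with limit 1, and so are $Q_0,\ldots,Q_{\ell-1}$. The variable $Q_\ell$ is regular with limit $-\mu_\ell(\rho_\ell)$. This proves the first assertion.

Now let $\ell\ge2$. The polynomials for $x_{1,\ell}$, $x_{1,m}$ and $Q_2,\ldots,Q_\ell$ contain no noise of level 1. In $Q_0$ every such noise carries a factor $\varepsilon_1$. The Taylor expansion of $Q_1$ starts with $F_1'(1)/\varepsilon_1$. Each further term contains a factor $x_{1,\ell}-1$ or $x_{1,m}-1$, whose constant term is $O(n^{-c})$. The second assertion follows. □

The Cauchy–Schwarz inequality alone is too crude for the covariance of $\Pi_m$ with the slope of the ISE. We use instead a parity argument for the linear part of the slope and a separation of frequencies for the quadratic part.

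**Lemma 5.** *Let $Y$ be a product of $d\ge1$ noises, the lowest level among them being $j$. Then:*

a) *$\mathbb E(Z_2Y)=O(n^{-1/2})$.*

b) *For $r\in\{2,4\}$ and every $\eta>0$, uniformly in $b>0$, we have $\mathbb E\{D_r(b)Y\}=O(n^{\eta-1}g_j^{-r})$. Unless $d=j=1$, this expectation is $o(n^{-1}g_1^{-r})$.*

*Proof:* Each factor of $Y$ has the form $n^{-1}\sum_{i\ne i'}G(X_i,X_{i'})$, where $G$ is centred in each variable and $|\partial_x^NG|\le C_Ng_j^{-N}$ for all $N\ge0$.

a) Expand $Z_2Y$ as $n^{-d-1/2}$ times a sum of bounded terms over $2d+1$ indices. A term has mean zero unless every index in it occurs at least twice. The remaining terms have at most $d$ distinct indices, so there are $O(n^d)$ of them.

b) Split $t^re^{-b^2t^2/2}=w_-+w_+$, where $w_-$ is its restriction to $|t|\le n^{\eta/5}/g_j$. We have $\|D(w_-)\|_2\le Cn^{-1}\|w_-\|_2$, so
$$|\mathbb E\{D(w_-)Y\}|\le Cn^{\eta-1}g_j^{-r-1/2}\|Y\|_2.$$
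Hölder's inequality gives $\|Y\|_2=O(g_j^{1/2})$, with an additional factor $n^{-c}$ if $d\ge2$. Also, $g_j^{-r}=O(n^{-c}g_1^{-r})$ for $j\ge2$. Taking $\eta$ small, we see that the contribution of $w_-$ satisfies both claims.

It remains to show that the contribution of $w_+$ is smaller than every power of $n$. By (5), $|D(w_+)-U(w_+)|\le C\|w_+\varphi\|_1$, which has this property because $\varphi$ is a Schwartz function. Since $Y$ is symmetric in the observations,
$$\mathbb E\{U(w_+)Y\}=\frac{1-1/n}{2\pi}\int w_+(t)\,\mathbb E\{e^{it(X_1-X_2)}Y\}\,dt.$$
Condition on $X_2,\ldots,X_n$ and integrate by parts $N$ times in the first observation. All derivatives of $f$ are integrable and $|\partial_{X_1}^NY|\le C_Nn^dg_j^{-N}$. Therefore
$$|\mathbb E\{e^{it(X_1-X_2)}Y\}|\le C_Nn^d(g_j|t|)^{-N}.$$
On the support of $w_+$ we have $g_j|t|\ge n^{\eta/5}$ and $|w_+(t)|\le t^r$. Since $N$ is arbitrary, the claim follows. □

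*Proof of Theorem 1:* Part a) follows from Lemma 4. Put $\Delta=s_\ell-s_m$. By Lemmas 4 and 5,
$$\mathbb E(Z_2\Delta)=O(n^{\eta-1/2}|\delta_\ell|).\tag{17}$$

Let $\ell\ge2$. The same lemmas show that, for $(r,b)=(2,\sqrt2h_0)$ and for $(r,b)=(4,g_1)$,
$$\mathbb E\{D_r(b)\Delta\}=\delta_\ell\big[\mathbb E\{D_r(b)T_1'(1)\}+o(n^{-1}g_1^{-r})\big].$$
Here the remainder in Lemma 4 is negligible because $\|D_2(\sqrt2h_0)\|_2=O(n^{-1/2})$ and $\|D_4(g_1)\|_2=O(n^{-5/14})$. Now use (7), $ng_1^7=2a_4/\theta_6$, $a_8=35a_4$ and $a_{10}=315a_4$. We obtain
$$\mathbb E\{D_2(\sqrt2h_0)\Delta\}\sim\frac{10\,\theta_0}{ng_1^2}\,\delta_\ell,\qquad\mathbb E\{D_4(g_1)\Delta\}\sim\frac{90\,\theta_0}{2^{11/2}ng_1^4}\,\delta_\ell.\tag{18}$$

By Lemma 1 and (15),
$$I(s_m)-I(s_\ell)=-\lambda(Z_1+Z_2)\Delta+O_\prec(Vn^{-5/14}|\delta_\ell|).$$
We have $Vn^{-5/14}\asymp n^{-81/70}$, whereas $h_0^2/(ng_1^2)\asymp n^{-78/70}$. Since $-\lambda Z_1=2h_0^2D_2(\sqrt2h_0)$, relations (17) and (18) give (3).

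By (15),
$$\mathrm{VAR}(m)-\mathrm{VAR}(\ell)=-\mathrm{Cov}(s_\ell+s_m,\Delta)=\frac2{5\theta_4}\mathbb E\{D_4(g_1)\Delta\}+O(n^{\eta-1/2}|\delta_\ell|).$$
Together with (18), this gives the first formula in (4).

The quantity $s^*=\log(h_{\rm MISE}/h_0)$ tends to zero and is a zero of (8). Hence $s^*\sim3\theta_6h_0^2/(20\theta_4)$, as in Hall *et al.* (1991). Then
$$\mathrm{MSE}(m)-\mathrm{MSE}(\ell)=2s^*\mathbb E\Delta-\mathbb E\{(s_\ell+s_m)\Delta\}=2s^*\delta_\ell\{1+o(1)\}+O(n^{-3/7}|\delta_\ell|),$$
which gives the second formula.

For $\ell=1$ we have $|\delta_1|\asymp n^{-2/7}$. Lemmas 1 and 4 and (15) give
$$I(s_1)-I(s_m)=\tfrac52V\delta_1^2\{1+O_\prec(n^{-c})\}+\lambda(Z_1+Z_2)\Delta.$$
By Lemmas 4 and 5, the last term has expectation $O(Vn^{\eta-3/5})=o(V\delta_1^2)$. This proves b). □

*Proof of Corollary 1:* Since $\rho_0\ne1$, the variable $s_0$ is within $O_\prec(n^{-1/2})$ of a nonzero constant. Integrating the expansions of Lemma 1, we get, with overwhelming probability,
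$$I(s_0)-I(s_m)\ge cV\quad\text{and}\quad J(s_0)-J(s_m)\ge cV\qquad\text{for all }1\le m\le L.\tag{19}$$
So stage 0 is worse than stage $\ell^*$ in EISE, and so is stage 1 by Theorem 1 b). Both are also worse in MSE, by (15) and Theorem 1 a).

For $2\le\ell<\ell^*$, apply Theorem 1 c) with $m=\ell^*$, noting that $\delta_\ell<0$. For $m>\ell^*$, apply it with $\ell=\ell^*$, noting that $\delta_{\ell^*}>0$. The same signs and Lemma 4 prove the last assertion. □

*Proof of Theorem 2:* By Lemma 1, uniformly on the interval spanned by the candidates,
$$I'=\lambda\{Z_1+Z_2+o_P(1)\},\qquad J'=\lambda\{Z_3+o_P(1)\}.$$
Also $\sqrt nS(\hat h_2)=-Z_1+o_P(1)$. With probability tending to one, $I$ and $J$ are therefore strictly monotone on that interval.

Outside an event of vanishing probability, cross-validation selects the best candidate if $Z_3$ and $Z_1+Z_2$ have the same sign, and the worst one otherwise. For the sign rule, $Z_1$ takes the place of $Z_3$. The limiting correlations with $Z_1+Z_2$ are $-\kappa\gamma$ and $\gamma$, respectively. Finally, two centred jointly normal variables with correlation $\varrho$ have the same sign with probability $\frac12+\frac1\pi\arcsin\varrho$. □

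*Proof of Theorem 3:* By Lemmas 1 and 4, uniformly in $k<m\le L$,
$$I(s_k)-I(s_m)=\lambda\delta_k\{Z_1+Z_2+O_\prec(n^{-c})\},\qquad J(s_k)-J(s_m)=\lambda\delta_k\{Z_3+O_\prec(n^{-c})\}.\tag{20}$$
Since $Z_1+Z_2$ is centred, any rule $\hat\ell$ satisfies, uniformly in $m\in\mathcal L$,
$$\mathbb E\{I(s_{\hat\ell})-I(s_m)\}=\lambda\delta_k\,\mathbb E\big[(Z_1+Z_2)\mathbf 1\{\hat\ell=k\}\big]+o(\tau_n).\tag{21}$$

Outside an event of vanishing probability, $\hat\ell=k$ is equivalent to $\delta_kY<0$. Here $Y=Z_3$ when CV is minimized, $Y=-Z_3$ when it is maximized, and $Y=Z_1$ for the sign rule. We have $\tau_n=\lambda|\delta_k|\alpha/\sqrt{2\pi}$. By Lemma 1 and uniform integrability, (21) divided by $\tau_n$ converges to minus the limiting correlation of $Z_1$ and $Y$. This gives the limits $\kappa$, $-\kappa$ and $-1$.

For NCV, with $L$ fixed, it suffices to show that
$$\mathrm{NCV}(k)-\mathrm{NCV}(m)=J(s_k)-J(s_m)+O_\prec(\lambda|\delta_k|n^{-c}).\tag{22}$$
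Let the superscript $[i]$ indicate deletion of $X_i$, keeping $h_0$ as the origin of the logarithmic scale. Bernstein's inequality conditionally on $X_i$, together with (5) and (6), gives
$$U^{[i]}(w)-U(w)\prec n^{-1}\|w\varphi\|_1+n^{-3/2}\|w\|_2+n^{-2}\|w\|_1,$$
uniformly in $i$. Replacing $n$ by $n-1$ in the bandwidth formulas and diagonal terms changes them by a relative amount $O(1/n)$. Deletion therefore changes $F_j$ and $F_j'/\varepsilon_j$ by $O_\prec(n^{-1/2}g_j^{1/2})$ on compact sets. It changes $\hat\sigma$ by $O_\prec(1/n)$.

By Lemma 2, the functions $F_j$ and $F_j'/\varepsilon_j$ have bounded derivatives on compact sets, with overwhelming probability. So (9) and (16) give, for $\Delta=s_k-s_m$,
$$s_m^{[i]}-s_m\prec n^{-1/2-c},\qquad\Delta^{[i]}-\Delta\prec|\delta_k|n^{-1/2-c}.\tag{23}$$

Let $J_i(s)=R(f_{nh}^{[i]})-2f^{[i]}_{nh}(X_i)$, with $h=h_0e^s$. Given $X_i$, the first two $s$-derivatives of $f^{[i]}_{nh}(X_i)$ have mean $O(h^2)$ and fluctuation $O_\prec((nh)^{-1/2})$. Those of $R(f^{[i]}_{nh})$ are $O_\prec(h^2)$ by (5) and (6). Hence $|J_i'|+|J_i''|\prec n^{-2/5}$, uniformly in $i$ and in bounded $s$. Now
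$$\mathrm{NCV}(k)-\mathrm{NCV}(m)=\frac1n\sum_{i=1}^n\Delta^{[i]}\int_0^1J_i'\big(s_m^{[i]}+v\Delta^{[i]}\big)\,dv.$$
By (23), removing the superscripts changes this by $O_\prec(|\delta_k|n^{-9/10-c})$. A direct calculation gives
$$\frac1n\sum_{i=1}^nJ_i(s)-J(s)=\frac{Ve^{-s}}{n-1}-\frac{U(e^{-h^2t^2})}{(n-1)^2},$$
and the derivative of the right side is $O(V/n)$. This proves (22).

If $k=1$, Lemma 1 and (15) give $I(s_2)-I(s^*)\prec\lambda n^{-5/14}$. Thus $\mathrm{EISE}(2)-\min_h\mathrm{MISE}(h)=o(\tau_n)$. If also $\rho_0\ne1$, then (19) shows that cross-validation discards stage 0 with overwhelming probability. This proves the last two assertions. □

*Proof of Theorem 4:* All estimates below are uniform in $|z|\le z_0$. Put $\Lambda_z=\exp(zZ_2/\beta-z^2/2)$. Since $u$ is bounded, both $\Lambda_z$ and the likelihood ratio $\prod_i\{1+zu(X_i)/\sqrt n\}$ are bounded in every $L^p$ under $f$. Their difference tends to zero in probability, and hence in every $L^p$.

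Let $I_z(s)=\mathrm{ISE}_z(h_0e^s)$. Because $\int(fu)''f=\int fuf''=\beta$, on the interval spanned by the candidates we have
$$I_z'(s)-I'(s)=-2h^2zn^{-1/2}P_n\{\phi_h*(fu)''\}=-\lambda z\{\beta+O_\prec(n^{-c})\}.$$
So the first relation in (20) holds for $I_z$, with $Z_2-z\beta$ in place of $Z_2$. By Lemma 1, $\mathbb E\{\Lambda_z(Z_1+Z_2-z\beta)\}\to0$.

Let $\xi=\mathbf 1\{\hat\ell=k\}$ if $\delta_k>0$, and $\xi=\mathbf 1\{\hat\ell\ne k\}$ otherwise. After a change of measure, the ratio in the theorem equals
$$\frac{\sqrt{2\pi}}{\alpha}\,\mathbb E\{\Lambda_z(Z_1+Z_2-z\beta)\,\xi\}+o(1).\tag{24}$$

We bound the average of (24) over $[-z_0,z_0]$. The asymptotic independence of $Z_1$ and $Z_2$ gives
$$\mathbb E(\Lambda_zZ_1\xi)\ge\mathbb E\{\Lambda_z\min(Z_1,0)\}\to-\alpha/\sqrt{2\pi}.$$
Next, $\Lambda_z(Z_2-z\beta)=\beta\,\partial_z\Lambda_z$, and $\xi$ does not depend on $z$. Therefore
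$$\frac1{2z_0}\int_{-z_0}^{z_0}\mathbb E\{\Lambda_z(Z_2-z\beta)\xi\}\,dz=\frac{\beta}{2z_0}\mathbb E\{(\Lambda_{z_0}-\Lambda_{-z_0})\xi\}\ge-\frac{\beta+o(1)}{2z_0}.$$
The supremum over $z$ is at least the average, so letting $z_0\to\infty$ proves the inequality.

For the sign rule, $\xi-\mathbf 1\{Z_1<0\}\to0$ in probability. By Lemma 1, (24) then tends to $-1$ uniformly in $|z|\le z_0$. □
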